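# Expected shortfall minimizes estimation risk under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which risk measure delivers a given capital requirement with the least estimation risk. In conditional scale models with heavy-tailed innovations, it is expected shortfall: no law-invariant convex risk measure that requires as much capital has a smaller local asymptotic minimax variance. This holds exactly at the Basel level of 97.5% for Student innovations with $2<\nu\le10$ degrees of freedom, and at all sufficiently high levels for Pareto-type, lognormal and heavy Weibull tails. A companion variance bound holds at every sample size. We also find the statistical price of elicitability. At high levels under tail index $\nu>2$, the best elicitable convex risk measure needs $(\nu/(\nu-1))^\nu$ times as many observations as expected shortfall, a factor between $\mathrm e$ and $4$. Expectiles attain this factor.

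## 1 Introduction

Regulators choose risk measures mostly on axiomatic grounds. Value at risk (VaR) gave way to expected shortfall (ES) in part because it is not coherent (Artzner et al., 1999). Expectiles now challenge ES because they are both coherent and elicitable (Ziegel, 2016). However, every capital requirement must be estimated, and the axioms do not say how precisely this can be done.

Fernandes, Henriques and Mendes (2026, henceforth FHM) bring estimation risk into this debate. They derive the limit distribution of a two-step estimator of conditional expectiles, and regard efficient use of the data as a key advantage of expectiles. Their evidence points both ways. Expectile intervals are shorter than VaR and ES intervals at equal nominal levels, but 20% to 25% longer in their larger simulated samples once capital requirements are made comparable. Their second comparison suggests a general question. Among all risk measures that reward diversification and require a given amount of capital, which one can be estimated most precisely?

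This paper answers that question for heavy tails. The minimizer is ES at a single level, and it is essentially unique. The competitors are all finite law-invariant convex risk measures on $L^2$, smooth or not, each paired with an arbitrary estimator. The result is exact at a fixed level. Under random sampling, the asymptotic variance of ES also bounds from below the normalized variance of every convex capital rule with as much expected capital, at every sample size.

Two further results complete the picture. First, elicitability raises the necessary sample size at high levels by a factor between $\mathrm e$ and $4$ under Pareto-type tails, and expectiles are asymptotically the cheapest way to obtain it. Second, exact optimality of ES stops at exponential tails. It fails at every level for Gaussian innovations, although the relative loss vanishes as the level tends to one.

The closest earlier comparison is by Barnard, Pearce and Trindade (2018), who study empirical VaR and ES at equal capital under exponential power distributions. Drapeau and Tadese (2019) compare sample-size bounds for VaR, ES and expectiles at equal levels. Bartl and Eckstein (2024) seek the best estimator of a given ES, while Gao and Song (2008) and Francq and Zakoïan (2015) treat given risk measures in GARCH-type models. Cont, Deguest and Scandolo (2010) and Martin and Zhang (2019) relate influence functions to coherence. Aichele et al. (2025) introduce the coherent risk estimators to which our finite-sample bound applies.

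Minimizing an asymptotic variance over a shape-constrained class also has precedents. Feng et al. (2024) do so for convex regression losses. Zhou and Yuan (2026) do so for spectral risk measures used to estimate portfolio weights, and find that single-level ES is inefficient for that purpose. Our target is the capital requirement itself, and the conclusion is the opposite. To our knowledge, this is the first optimality theorem for the estimation risk of capital over all convex risk measures. It gives a statistical counterpart to the axiomatic foundation of ES in Wang and Zitikis (2021).

Section 2 sets up the comparison and Section 3 gives the optimality results. Sections 4 and 5 deal with elicitability and light tails, and Section 6 concludes. Appendix A contains the assumptions and all proofs.

## 2 Convex risk measures

Positive values denote losses. Let $\mathcal R$ be the class of maps $\rho:L^2\to\mathbb R$, on an atomless probability space, that are law invariant, monotone and convex, with $\rho(0)=0$ and $\rho(X+a)=\rho(X)+a$ for constants $a$. We do not require positive homogeneity. The class contains
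$$\mathrm{ES}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1F_X^{-1}(t)\,dt$$
and every spectral risk measure with a square-integrable spectrum.

It also contains the *shortfall risks*, for which $\rho(X)$ is the root $c$ of $E\,\ell(X-c)=0$. Here $\ell$ is convex, nondecreasing and of at most quadratic growth, with $\ell(0)=0$ and $\ell(x)<0$ for $x<0$. Up to regularity conditions, these are the elicitable convex risk measures (Weber, 2006; Delbaen et al., 2016). The expectile at level $\tau\in[1/2,1)$ corresponds to $\ell(x)=|\tau-\mathbf 1(x<0)|\,x$.

### 2.1 Comparison at equal capital

Let $\eta$ have finite variance, distribution function $F$ and a positive continuous density $f$. We write $Eg$ for $Eg(\eta)$. Define $S=1-F$, the Mills ratio $R=S/f$, and
$$e(r)=E(\eta-r\mid\eta>r),\qquad e_2(r)=E[(\eta-r)^2\mid\eta>r],\qquad m(r)=r+e(r).$$
Thus $m(r)$ is the ES at level $F(r)$. Its influence function is
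$$Y_r(x)=\frac{(x-r)^+}{S(r)}-e(r).$$
Let $K(q,r)=E[Y_qY_r]$ and $v(q)=K(q,q)$. For $r_1\le r_2$,
$$K(r_1,r_2)=\frac{e_2(r_2)+(r_2-r_1)e(r_2)}{S(r_1)}-e(r_1)e(r_2).\tag{1}$$

Throughout, $q=F^{-1}(\alpha)$. We say that the *tangent condition* holds at level $\alpha$ if, for some $b\ge0$,
$$K(q,r)\ge v(q)+b\,\{m(r)-m(q)\}\qquad\text{for all }r\in\mathbb R.\tag{2}$$
This condition involves only $F$, and is invariant to location and scale.

General risk measures enter through their subgradients. A *weight* is a nonnegative nondecreasing $\zeta\in L^2(F)$ with $E\zeta=1$. Let $h_\zeta$ be the primitive of $\zeta$ with mean zero, and set
$$c_\zeta=E[\eta\,\zeta(\eta)],\qquad v_\zeta=Eh_\zeta^2\in(0,\infty].$$
The weight *supports* $\rho$ if
$$\rho\big(\eta+u(\eta)\big)\ge\rho(\eta)+E[\zeta u]\qquad\text{for all }u\in L^2(F).\tag{3}$$
Every $\rho\in\mathcal R$ has a supporting weight (Lemma 1). For $\mathrm{ES}_\alpha$, the only one is $\mathbf 1(x>q)/S(q)$, which gives $h_\zeta=Y_q$.

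### 2.2 Conditional risk measures

Losses follow the conditional scale model
$$y_t=\sigma_t(\theta_0)\eta_t,\qquad\sigma_t(\theta)=\sigma(y_{t-1},y_{t-2},\ldots;\theta),\qquad\theta_0\in\mathbb R^p,$$
with iid innovations distributed as $\eta$. Fix a forecast state $\mathbf x$, that is, a history of past losses, and put $\sigma_*=\sigma(\mathbf x;\theta_0)$. The capital requirement is $C(\rho)=\rho(\sigma_*\eta)$. Note that $\rho_*(X)=\rho(\sigma_*X)/\sigma_*$ also belongs to $\mathcal R$.

Let $D_t=\partial_\theta\log\sigma_t(\theta_0)$, $D_*=\partial_\theta\log\sigma(\mathbf x;\theta_0)$, $J_0=ED_t$ and $I_0=E[D_tD_t']$. Define
$$\Lambda=(D_*-J_0)'I_0^{-1}(D_*-J_0),\qquad k(x)=-1-\frac{xf'(x)}{f(x)},\qquad\mathcal I=Ek^2.$$

We measure estimation risk by the local asymptotic minimax criterion, with both $\theta_0$ and $f$ unknown. A direction $\lambda=(\delta,g)$ consists of $\delta\in\mathbb R^p$ and a continuous, compactly supported $g$ with $Eg=0$. Under $P_{n,\lambda}$, the presample keeps its stationary law, while $y_1,\ldots,y_n$ follow the model with parameter $\theta_0+\delta/\sqrt n$ and innovation density $f(1+g/\sqrt n)$. Let $C_{n,\lambda}(\rho)$ be the corresponding capital requirement at $\mathbf x$. The innovations may have mean zero, but we do not treat this as prior information.

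Fix a bounded, continuous, even function $L\not\equiv0$ that is nondecreasing on $[0,\infty)$, with $L(0)=0$. The *minimax variance* $V(\rho)\in[0,\infty]$ is the unique solution of
$$E\,L\big(\sqrt{V(\rho)}\,N\big)=\inf_{(T_n)}\ \sup_{H}\ \liminf_{n\to\infty}\ \max_{\lambda\in H}\ E_{n,\lambda}\,L\big(\sqrt n\,\{T_n-C_{n,\lambda}(\rho)\}\big).\tag{4}$$
Here $N$ is standard Gaussian, $H$ ranges over finite sets of directions, and $(T_n)$ ranges over all sequences of estimators.

## 3 Least estimation risk

We first show that heavy right tails imply the tangent condition.

**Theorem 1 (Heavy tails).** *Let Assumption A1 hold.*

*(a) Suppose that $\eta$ is Student $t_\nu$ up to location and scale. If $2<\nu\le10$, the tangent condition holds at every $\alpha\ge0.975$. For any $\nu>2$, it holds whenever the $\alpha$-quantile of $t_\nu$ is at least $\sqrt\nu$.*

*(b) Suppose that $f$ is continuously differentiable near $+\infty$ and $xf'(x)/f(x)\to-(\nu+1)$ as $x\to\infty$, with $\nu>2$. Then the tangent condition holds for all $\alpha$ close enough to one.*

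*(c) The conclusion of (b) also holds if, near $+\infty$, $R$ is either constant or twice continuously differentiable with $R'>0$, $R'\to0$ and $\limsup_{x\to\infty}x|R''(x)|/R'(x)<2$.*

Part (a) covers the regulatory level under both heavy-tailed designs of FHM, namely $t_4$ and $t_8$. Part (b) is a von Mises condition for Pareto-type tails. Part (c) covers exponential tails, Weibull tails with shape $\beta<1$, for which $xR''/R'=-\beta$, and lognormal tails, for which $xR''/R'\to0$. Parts (b) and (c) do not restrict the rest of the distribution beyond Assumption A1.

**Theorem 2 (Optimality of expected shortfall).** *Let Assumptions A1 to A4 hold. Suppose that the tangent condition holds at $\alpha$ and that $m(q)\ge0$. Then*
$$\min\big\{V(\rho):\rho\in\mathcal R,\ C(\rho)\ge C(\mathrm{ES}_\alpha)\big\}=V(\mathrm{ES}_\alpha)=\sigma_*^2\Big\{v(q)+\frac{m(q)^2\Lambda}{\mathcal I}\Big\}.$$
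*More precisely, for every such $\rho$ and every weight $\zeta$ that supports $\rho_*$,*
$$V(\rho)\ge V(\mathrm{ES}_\alpha)+\sigma_*^2\,E(h_\zeta-Y_q)^2.\tag{5}$$
*Every minimizer satisfies $\rho\ge\mathrm{ES}_\alpha$ on $L^2$, with equality at $\sigma_*\eta$. The only spectral minimizer is $\mathrm{ES}_\alpha$.*

Assumption A1 asks only for a finite innovation variance and a positive continuous density. Assumption A2 collects standard stationarity and smoothness conditions. Assumption A3 says that the parameters can rescale the volatility, as in GARCH and GJR-GARCH models. Assumption A4 is finite Fisher information for scale. The condition $m(q)\ge0$ is automatic if $E\eta=0$. Capital is matched at the true distribution, after which each risk measure is held fixed and estimated.

Other minimizers exist at a single distribution because one can raise ES far away from it. They disappear as the family of distributions grows.

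**Corollary 1 (Characterization).** *Consider any family of models, with model $i$ satisfying the conditions of Theorem 2 at level $\alpha_i$. If one $\rho\in\mathcal R$ is a minimizer in every model, then all the $\alpha_i$ equal a common $\alpha$, and $C(\rho)=C(\mathrm{ES}_\alpha)$ throughout the family.*

Next, we turn to the two-step estimators used in practice. Let $\widehat F_n$ be the empirical distribution of the residuals $y_t/\widetilde\sigma_t(\widehat\theta_n)$, and let $\widehat C_n=\sigma(\mathbf x;\widehat\theta_n)\,\rho(\widehat F_n)$. Assumption A5 states that $\widehat\theta_n$ has influence function $I_0^{-1}D_t\,a(\eta_t)$.

**Proposition 1 (Two-step estimators).** *Let Assumptions A1 to A3 and A5 hold. Let $\rho$ be an ES or an expectile in $\mathcal R$, with supporting weight $\zeta$. Then*
$$\sqrt n\,\{\widehat C_n-C(\rho)\}\xrightarrow{d}\mathcal N\big(0,\ \sigma_*^2\{v_\zeta+\rho(\eta)^2\Lambda\,Ea^2\}\big).$$
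*If Assumption A4 also holds and $a=k/\mathcal I$, then $\widehat C_n$ attains the infimum in (4).*

For expectiles, this is the variance in FHM's Theorem 3 at the state $\mathbf x$. Their cross term vanishes under Assumption A3. The first step therefore costs the same for ES and expectiles at equal capital. Under the tangent condition, Lemma 3 then gives ES a strictly smaller variance for every common first-step estimator.

The bound $v(q)$ also holds without asymptotics. A *convex capital rule* is a convex, coordinatewise nondecreasing $T:\mathbb R^n\to\mathbb R$ with $T(0)=0$ and $T(x+a\mathbf 1)=T(x)+a$ for constants $a$. Examples include the empirical version of any normalized law-invariant convex risk measure, age-weighted versions, and all coherent risk estimators of Aichele et al. (2025).

**Theorem 3 (Finite samples).** *Let Assumption A1 and the tangent condition at $\alpha$ hold. For every $n$ and every convex capital rule $T=T(\eta_1,\ldots,\eta_n)$,*
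$$ET\ge\mathrm{ES}_\alpha(\eta)\quad\Longrightarrow\quad n\operatorname{Var}(T)\ge v(q).$$
*The infimum of $n\operatorname{Var}(T)$ over the rules with $ET\ge\mathrm{ES}_\alpha(\eta)$ converges to $v(q)$ as $n\to\infty$.*

## 4 The price of elicitability

ES is not elicitable, so insisting on elicitability must cost precision. We can compute this cost at high levels.

**Theorem 4 (Price of elicitability).** *Let Assumptions A1 to A4 and the tail condition in Theorem 1(b) hold. Let $\mathcal E_\alpha$ be the set of shortfall risks with $C(\rho)=C(\mathrm{ES}_\alpha)$, and let $\mathrm{XP}_{\tau(\alpha)}$ be the expectile in this set. Then*
$$\lim_{\alpha\to1}\frac{\inf_{\rho\in\mathcal E_\alpha}V(\rho)}{V(\mathrm{ES}_\alpha)}=\lim_{\alpha\to1}\frac{V(\mathrm{XP}_{\tau(\alpha)})}{V(\mathrm{ES}_\alpha)}=\Big(\frac\nu{\nu-1}\Big)^\nu\in(\mathrm e,4).$$

The expectile variance behind the second limit agrees with the intermediate-level variance of Daouia, Girard and Stupfler (2018). The first limit shows that no other loss function $\ell$ improves on it.

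The gap is already large at the regulatory level. For $t_4$ innovations and $\alpha=0.975$, we have $q\approx2.776$ and $m(q)\approx3.994$, so that (1) gives $v(q)\approx165$. The expectile with the same capital has $\tau\approx0.9969$, and (A.9) gives $v_\zeta\approx446$. The ratio is about $2.7$, against a limit of $3.16$. The common first-step cost dilutes this ratio for conditional measures, but cannot reverse the ranking. This agrees with the longer expectile intervals that FHM report at comparable capital.

We cannot simply drop convexity from Theorem 2. The sample quantile that estimates $c=m(q)$ has asymptotic variance $F(c)S(c)/f(c)^2$. By (A.3), its ratio to $v(q)$ tends to
$$\frac{\nu-2}{2(\nu-1)}\Big(\frac\nu{\nu-1}\Big)^\nu.$$
This equals $27/32$ at $\nu=3$, so VaR can be more precise than ES. As $\nu\to\infty$, it tends to $\mathrm e/2\approx1.36$, the constant found by Barnard et al. (2018).

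## 5 Light tails

The tangent condition is also necessary whenever ES is harder to estimate than the mean. It fails for tails lighter than exponential, but little is lost at high levels.

**Theorem 5 (Necessity and light tails).** *Let Assumptions A1 to A4 hold.*

*(a) If $v(q)>\operatorname{Var}(\eta)$ and the tangent condition fails, some mixture of three expected shortfalls has the same capital as $\mathrm{ES}_\alpha$ and a strictly smaller minimax variance.*

*(b) If $e(r)\to0$ as $r\to\infty$, the tangent condition fails whenever $v(q)>\operatorname{Var}(\eta)$. For Gaussian innovations, this is the case at every level.*

*(c) If $R$ is continuously differentiable near $+\infty$ and $R'\to0$, then*
$$\lim_{\alpha\to1}\frac{\inf\{V(\rho):\rho\in\mathcal R,\ C(\rho)\ge C(\mathrm{ES}_\alpha)\}}{V(\mathrm{ES}_\alpha)}=1.$$

The hypothesis in (c) is the von Mises condition for the Gumbel domain of attraction. It covers the Gaussian distribution.

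## 6 Conclusion

Once capital is held fixed, estimation risk singles out one convex risk measure under heavy tails, and it is expected shortfall. Expectiles are asymptotically the most precise elicitable choice under Pareto-type tails, but they need between $\mathrm e$ and $4$ times as much data.

Two questions remain open. The first is how the bound changes when one imposes restrictions on the innovation law, such as a zero mean or symmetry. The second is to describe the exact minimizer at a fixed level when the tangent condition fails.

## References

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.

Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance* 9.

Barnard, R. W., Pearce, K. and Trindade, A. A. (2018). When is tail mean estimation more efficient than tail median? Answers and implications for quantitative risk management. *Annals of Operations Research* 262.

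Bartl, D. and Eckstein, S. (2024). Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10.

Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *Journal of the Royal Statistical Society B* 80.

Delbaen, F., Bellini, F., Bignozzi, V. and Ziegel, J. F. (2016). Risk measures with the CxLS property. *Finance and Stochastics* 20.

Drapeau, S. and Tadese, M. (2019). Relative bound and asymptotic comparison of expectile with respect to expected shortfall. arXiv:1906.09729.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

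Fernandes, M., Henriques, V. and Mendes, E. F. (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.

Francq, C. and Zakoïan, J.-M. (2015). Risk-parameter estimation in volatility models. *Journal of Econometrics* 184.

Gao, F. and Song, F. (2008). Estimation risk in GARCH VaR and ES estimates. *Econometric Theory* 24.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1.

Holzmann, H. and Klar, B. (2016). Expectile asymptotics. *Electronic Journal of Statistics* 10.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics* 3.

Martin, R. D. and Zhang, S. (2019). Nonparametric versus parametric expected shortfall. *Journal of Risk* 21.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Ruszczyński, A. and Shapiro, A. (2006). Optimization of convex risk functions. *Mathematics of Operations Research* 31.

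Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *Journal of Multivariate Analysis* 16.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, R. and Zitikis, R. (2021). An axiomatic foundation for the expected shortfall. *Management Science* 67.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16.

Zhou, K. and Yuan, M. (2026). Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance* 26.

## A Technical Appendix

### A.1 Conditions and notation

Let $\mathcal F_t$ be the $\sigma$-field generated by $\{y_s:s\le t\}$.

**Assumption A1 (Innovations).** The $\eta_t$ are iid with finite variance and a density $f$ that is positive and continuous on $\mathbb R$.

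**Assumption A2 (Scale model).** The process $\{y_t\}$ is strictly stationary and ergodic, and $\eta_t$ is independent of $\mathcal F_{t-1}$. On a ball $\mathcal V$ around $\theta_0$, the scale function is twice continuously differentiable in $\theta$ and bounded below by $\underline\sigma>0$. The first two derivatives of $\log\sigma_t(\theta)$ and of $\sigma_t(\theta_0)/\sigma_t(\theta)$ are bounded on $\mathcal V$ by a stationary predictable $B_t$ with $EB_t^2<\infty$. The matrix $I_0$ is positive definite.

**Assumption A3 (Stability under scaling).** There is $\kappa\in\mathbb R^p$ such that $\kappa'D_t=1$ almost surely and $\kappa'D_*=1$.

In the GJR-GARCH(1,1) model, $\sigma_t^2$ is linear in the intercept and the two ARCH coefficients. We can thus take $\kappa$ equal to twice these parameters, with a zero for the autoregressive coefficient. Assumption A3 gives $I_0\kappa=J_0$, and hence an identity of the kind used by Francq and Zakoïan (2015):
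$$J_0'I_0^{-1}(D_*-J_0)=\kappa'(D_*-J_0)=0.\tag{A.1}$$

**Assumption A4 (Information for scale).** The density $f$ is locally absolutely continuous and $\mathcal I<\infty$.

**Assumption A5 (First step).** For some function $a$ with $Ea=0$ and $Ea^2<\infty$,
$$\sqrt n(\widehat\theta_n-\theta_0)=I_0^{-1}\frac1{\sqrt n}\sum_{t=1}^nD_t\,a(\eta_t)+o_p(1).$$
The finite-history scale satisfies $\widetilde\sigma_t\ge\underline\sigma$ and $\sup_{\mathcal V}|\widetilde\sigma_t-\sigma_t|\le C_0\varrho^t$, with $C_0$ almost surely finite and $\varrho\in(0,1)$. Finally, $E|y_t|^s<\infty$ for some $s>0$.

Appendix A.3 of FHM derives this expansion for quasi-maximum likelihood. The Gaussian instrumental density gives $a(x)=(x^2-1)/2$, whereas the true density gives $a=k/\mathcal I$.

For integrable $g$ with $Eg=0$, define
$$W_g(x)=\frac1{f(x)}\int_x^\infty g\,dF.$$
Under Assumption A4, $kf=-(xf)'$ is integrable. Thus $xf(x)$ has limits at $\pm\infty$, which must be zero. It follows that $Ek=0$, $W_k(x)=x$ and $\mathcal I>0$.

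Write $W_q$ for $W_{Y_q}$, and let $\pi(q)=S(q)e(q)$. Direct integration gives
$$W_q(x)=\begin{cases}e(q)F(x)/f(x),&x\le q,\\[2pt] R(x)\{m(x)-q-\pi(q)\}/S(q),&x\ge q.\end{cases}\tag{A.2}$$
In particular, $W_q>0$. Wherever $f$ is continuously differentiable, so is $W_q$, and $W_q'=-Y_q+\psi W_q$ with $\psi=-f'/f$.

Under the condition in Theorem 1(b), $f$ and $S$ are regularly varying with indices $-\nu-1$ and $-\nu$. Karamata's theorem gives, as $x\to\infty$,
$$R(x)\sim\frac x\nu,\qquad e(x)\sim\frac x{\nu-1},\qquad S(x)v(x)\sim e_2(x)\sim\frac{2x^2}{(\nu-1)(\nu-2)}.\tag{A.3}$$

To include the mean among the expected shortfalls, we set $S(-\infty)=1$, $m(-\infty)=E\eta$ and $Y_{-\infty}(x)=x-E\eta$.

### A.2 Auxiliary results

Assumption A1 is in force throughout. The first two lemmas give a local form of the representation of Kusuoka (2001).

**Lemma 1 (Supporting weights).** *For every $\rho\in\mathcal R$, some $\zeta\in L^2(F)$ satisfies (3). Every such $\zeta$ is almost everywhere equal to a weight, and $c_\zeta\ge\rho(\eta)$.*

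*Proof.* A finite, monotone, convex functional on a Banach lattice is continuous and subdifferentiable (Ruszczyński and Shapiro, 2006, Proposition 3.1). Apply this to $u\mapsto\rho(\eta+u(\eta))$ on $L^2(F)$ to obtain $\zeta$. In (3), nonpositive $u$ give $\zeta\ge0$, constant $u$ give $E\zeta=1$, and $u(x)=-x$ gives $c_\zeta\ge\rho(\eta)$.

Let $Q=F^{-1}$ and $\phi=\zeta\circ Q$. Swapping two disjoint subintervals $(t_0,t_0+\varepsilon)$ and $(t_0+d,t_0+d+\varepsilon)$ of $(0,1)$, with $d>0$, preserves the uniform distribution. Law invariance and (3) therefore give
$$\int_{t_0}^{t_0+\varepsilon}\{\phi(t+d)-\phi(t)\}\{Q(t+d)-Q(t)\}\,dt\ge0.$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $\phi$ is nondecreasing on its Lebesgue points. ∎

**Lemma 2 (Covariance identities).** *Let $\zeta$ be a weight.*

*(i) If $Eg=0$ and $E|gh_\zeta|<\infty$, then $E[gh_\zeta]=E[W_g\zeta]$. In particular, $K(q,r)=E[W_q(\eta)\mid\eta>r]>0$ for $r\in[-\infty,\infty)$.*

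*(ii) There is a probability measure $\mu$ on $[-\infty,\infty)$ such that $c_\zeta=\int m(r)\,\mu(dr)$ and $h_\zeta(x)=\int Y_r(x)\,\mu(dr)$. If $v_\zeta<\infty$, then also $E[Y_qh_\zeta]=\int K(q,r)\,\mu(dr)$.*

*Proof.* For (i), write $h_\zeta(y)=h_\zeta(0)+\int_0^y\zeta$. Fubini's theorem gives
$$E[gh_\zeta]=\int_0^\infty\zeta(x)\int_x^\infty g\,dF\,dx-\int_{-\infty}^0\zeta(x)\int_{-\infty}^xg\,dF\,dx=E[W_g\zeta].$$

For (ii), let $\mu(dr)=S(r)\,d\zeta(r)$ on $\mathbb R$, with mass $\zeta(-\infty)$ at $-\infty$. Then, almost everywhere,
$$\zeta(x)=\int\frac{\mathbf 1(x>r)}{S(r)}\,\mu(dr).$$
Integrating against $dF$, $x\,dF$ and $W_q\,dF$ gives the total mass, $c_\zeta$ and $E[Y_qh_\zeta]$, respectively. The formula for $h_\zeta$ follows from $h_\zeta(x)=E\int_\eta^x\zeta$. ∎

**Lemma 3 (Projection inequality).** *If the tangent condition holds and $\zeta$ is a weight with $c_\zeta\ge m(q)$, then $v_\zeta\ge v(q)+E(h_\zeta-Y_q)^2$.*

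*Proof.* We may assume that $v_\zeta<\infty$. By Lemma 2(i), inequality (2) extends to $r=-\infty$ by taking limits. Integrating it against $\mu$ yields
$$E[Y_qh_\zeta]\ge v(q)+b\{c_\zeta-m(q)\}\ge v(q).$$
Hence $E(h_\zeta-Y_q)^2=v_\zeta-2E[Y_qh_\zeta]+v(q)\le v_\zeta-v(q)$. ∎

**Lemma 4 (Crossing criterion).** *Let $l_q$ be the line through $(q,W_q(q))$ and $(m(q),v(q))$, and let $b$ be its slope.*

*(i) Suppose that $b\ge0$ and that, for some $q'\ge q$, the difference $W_q-l_q$ is nonpositive on $[q,q']$ and nonnegative elsewhere. Then the tangent condition holds.*

*(ii) Suppose that $W_q$ is convex and differentiable on $(x_1,\infty)$, where $-\infty\le x_1<q$. Then this sign pattern holds on $(x_1,\infty)$, and $b\ge W_q'(q)$.*

*Proof.* Put $d=W_q-l_q$. By Lemma 2(i),
$$G(r):=\int_r^\infty d(x)\,dF(x)=S(r)\big[K(q,r)-v(q)-b\{m(r)-m(q)\}\big].$$
Thus $G(q)=G(\infty)=0$. In case (i), $G$ is nonincreasing up to $q$, nondecreasing on $[q,q']$ and nonincreasing afterwards. Therefore $G\ge0$.

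In case (ii), $d$ is convex and $d(q)=0$. Since $G(q)=0$, we must have $d'(q)\le0$. This gives $b\ge W_q'(q)$ and $d\ge0$ on $(x_1,q]$. The set $\{x\ge q:d(x)\le0\}$ is an interval. If it is unbounded, then $G(q)=0$ forces $d=0$ on it, and we take $q'=q$. ∎

### A.3 The tangent condition under heavy tails

*Proof of Theorem 1(a).* Rescale so that $f(x)\propto(1+x^2)^{-(\nu+1)/2}$. In both cases $q>0$, so that $W_q'(q)=e(q)+\psi(q)W_q(q)>0$. By Lemma 4, it suffices to show that $W_q$ is convex on $\mathbb R$.

*Step 1: the Mills ratio.* Differentiating $R'=-1+\psi R$ gives
$$R''(x)=(\nu+1)\frac{(1+\nu x^2)R(x)-x(1+x^2)}{(1+x^2)^2},\tag{A.4}$$
which is positive for $x\le0$. For $x>0$, substitute $1+y^2=(1+x^2)/(1-t)$ in $R(x)=\int_x^\infty f(y)/f(x)\,dy$ and integrate by parts:
$$R(x)=-x+\frac{\nu+1}2\int_0^1\sqrt{x^2+t}\,(1-t)^{\nu/2-1}\,dt.$$
Consequently, with $B\sim\mathrm{Beta}(2,\nu/2)$,
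$$R''(x)=\frac{2(\nu+1)}{\nu(\nu+2)}\,E(x^2+B)^{-3/2},\qquad x>0.\tag{A.5}$$
Hence $R$ is convex on $\mathbb R$, and $R''$ decreases on $(0,\infty)$.

*Step 2: reduction to one inequality.* For $x\le q$, $W_q(x)=e(q)R(-x)$ is convex. Since $\int_x^\infty y\,dF(y)=(1+x^2)f(x)/(\nu-1)$, we have $R(x)m(x)=(1+x^2)/(\nu-1)$. For $x>q$, (A.2) then gives
$$S(q)W_q''(x)=\frac2{\nu-1}-\{q+\pi(q)\}R''(x).$$
As $W_q$ is continuously differentiable, it is convex provided that
$$\Gamma:=\tfrac12(\nu-1)\{q+\pi(q)\}R''(q)\le1.$$

Positivity of (A.4) gives $R(q)\ge q(1+q^2)/(1+\nu q^2)$, and therefore $e(q)/q\le(1+q^{-2})/(\nu-1)$. Combining this with (A.5) and $(1+z)^{3/2}\ge1+3z/2$ yields
$$\Gamma\le\frac{\nu-1+S(q)(1+q^{-2})}{\nu}\cdot\frac{\nu+1}{\nu+2}\cdot E\frac1{q^2+3B/2}.\tag{A.6}$$
If $q\ge1$, each factor is at most one. This proves the second claim, because $q$ is the $t_\nu$ quantile divided by $\sqrt\nu$.

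*Step 3: the regulatory level.* Let $\nu\le10$ and $\alpha\ge0.975$. By monotone likelihood ratios, both $|\eta|$ and $B$ decrease stochastically in $\nu$. The $0.975$-quantile of $t_{10}$ exceeds $2.228$, so that $q^2\ge0.496$ and $S(q)(1+q^{-2})<0.076$. The first two factors in (A.6) are thus at most $0.9076$ and $11/12$.

The third factor is at most $E(z+U)^{-1}$, where $z=0.496$ and $U=3B/2$ with $B\sim\mathrm{Beta}(2,5)$. Here $EU=3/7$ and $EU^2/EU=9/16$. By Cauchy–Schwarz, $E[U/(z+U)]\ge(EU)^2/E[U(z+U)]$. It follows that
$$E\frac1{z+U}\le\frac1z\Big(1-\frac{3/7}{z+9/16}\Big)<1.2.$$
Therefore $\Gamma<0.9076\times1.1<1$. ∎

*Proof of Theorem 1(b).* Let $w_q(y)=S(q)W_q(qy)/q^2$. By (A.2), (A.3) and regular variation, $w_q\to w$ locally uniformly on $(0,\infty)$ as $q\to\infty$, where
$$w(y)=\frac{y^{\nu+1}}{\nu(\nu-1)}\quad(y\le1),\qquad w(y)=\frac{y^2}{\nu-1}-\frac y\nu\quad(y\ge1).$$
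The derivatives also converge locally uniformly, because
$$w_q'(y)=-(y-1)^++\pi(q)/q+q\,\psi(qy)\,w_q(y).$$
By (A.3), the coefficients of the rescaled line $S(q)l_q(qy)/q^2$ converge to those of
$$l(y)=\frac1{\nu(\nu-1)}+\frac{\nu+2}{\nu(\nu-2)}(y-1).$$
In particular, $b>0$ for large $q$. We check the sign pattern of Lemma 4(i) on three regions.

First, $l(1/2)<0$. For large $q$, we thus have $l_q<0<W_q$ on $(-\infty,q/2]$.

Second, for large $q$ we have $\pi(q)\le q$ and $R(x)\ge x/(2\nu)$ on $[q,\infty)$. Since $m(x)\ge x$, (A.2) gives $w_q(y)\ge y(y-2)/(2\nu)$ for $y\ge2$. Hence $W_q>l_q$ on $[Mq,\infty)$ for some fixed $M>\nu/(\nu-2)$.

Third, $w$ is continuously differentiable and strictly convex, and
$$w(y)-l(y)=\frac1{\nu-1}(y-1)\Big(y-\frac\nu{\nu-2}\Big),\qquad y\ge1.$$
So $w-l$ has exactly two zeros in $[1/2,M]$, both simple, with signs $+,-,+$. Convergence in $C^1[1/2,M]$ transfers this pattern to $W_q-l_q$ on $[q/2,Mq]$ for large $q$. Its first zero is $q$ by construction. ∎

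*Proof of Theorem 1(c).* We first show that $W_q$ is convex on $[x_1,\infty)$ for some fixed $x_1$ and all $q>x_1$. We use the identities $m'=e/R$, $e'=e/R-1$ and $\psi=(1+R')/R$.

Suppose that $R$ is not eventually constant. The hypotheses imply $R/x\to0$, $RR''/R'\to0$ and $RR''\to0$. Integration by parts gives $\int_x^\infty S=RS+\int_x^\infty R'S$. Moreover,
$$(R'RS)'=-R'S\,(1-R'-RR''/R')\sim-R'S.$$
By l'Hôpital's rule, $e'=\int_x^\infty R'S/(RS)\sim R'$. Hence $m'\to1$ and $m(x)\sim x$. For $x>q$, differentiating (A.2) gives
$$S(q)W_q''=R''\{m-q-\pi(q)\}+R'm'+e'\ge-m|R''|+R'm'+e',$$
since $0\le m(x)-q-\pi(q)\le m(x)$ for $q\ge0$. The right-hand side does not involve $q$, and is positive for large $x$ by hypothesis. If $R$ is eventually constant, then $W_q''=0$ for $x>q$ and large $q$.

In either case, for large $x<q$ we have $W_q'=e(q)+\psi W_q$ with $\psi>0$. Therefore
$$W_q''\ge(\psi'+\psi^2)W_q=\frac{1+R'+RR''}{R^2}\,W_q>0.$$
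This proves convexity on $[x_1,\infty)$.

Lemma 4(ii) gives the sign pattern on $(x_1,\infty)$ and $b\ge\psi(q)W_q(q)>0$. For $x\le x_1$,
$$l_q(x)\le W_q(q)\{1-(q-x_1)\psi(q)\}.$$
This is negative for large $q$ because $q\psi(q)\to\infty$. Lemma 4(i) completes the proof. ∎

### A.4 Efficiency bound for a convex risk measure

**Proposition 2 (Efficiency bound).** *Let Assumptions A1 to A4 hold. If $\rho\in\mathcal R$ and $\zeta$ supports $\rho_*$, then*
$$V(\rho)\ge\sigma_*^2\,\{v_\zeta+c_\zeta^2\Lambda/\mathcal I\}.$$
*Equality holds if $\zeta$ is the only supporting weight.*

*Proof.* We follow the Hájek–Le Cam argument (van der Vaart, 1998, Chapters 7, 8 and 25). Since $\rho$ need not be differentiable, we work along rays.

*Step 1: the likelihood.* Fix $\lambda=(\delta,g)$. Put $Z_t=\delta'D_t\,k(\eta_t)+g(\eta_t)$ and $\|\lambda\|^2=EZ_t^2$. Consider the densities
$$p_{s,\varepsilon}(x)=\mathrm e^{-s}f(\mathrm e^{-s}x)\{1+\varepsilon g(\mathrm e^{-s}x)\}.$$
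Absolute continuity and finite information make the scale family $p_{s,0}$ differentiable in quadratic mean, with score $k$ (Hájek, 1972). Rescaling acts on root densities as a strongly continuous group of isometries, and $g$ is bounded. Hence $p_{s,\varepsilon}$ is differentiable in quadratic mean at the origin, with score $(k,g)$.

The likelihood ratio is $\prod_t(1+U_{nt})^2$, where
$$1+U_{nt}=\{p_{s_{nt},1/\sqrt n}(\eta_t)/f(\eta_t)\}^{1/2},\qquad s_{nt}=\log\frac{\sigma_t(\theta_0+\delta/\sqrt n)}{\sigma_t(\theta_0)}.$$
By Assumption A2, $s_{nt}=\delta'D_t/\sqrt n+O(B_t/n)$ and $\max_t|s_{nt}|=o_p(1)$. It follows that
$$\sum_{t=1}^nE\Big[\Big(U_{nt}-\frac{Z_t}{2\sqrt n}\Big)^2\,\Big|\,\mathcal F_{t-1}\Big]=o_p(1).$$
Also, $2E[U_{nt}\mid\mathcal F_{t-1}]=-E[U_{nt}^2\mid\mathcal F_{t-1}]$ because $f>0$. Expanding the logarithm as in Swensen (1985) gives
$$\log\frac{dP_{n,\lambda}}{dP_{n,0}}=\frac1{\sqrt n}\sum_{t=1}^nZ_t-\frac12\|\lambda\|^2+o_p(1).\tag{A.7}$$
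The $Z_t$ are stationary, ergodic, square-integrable martingale differences, so the central limit theorem applies.

*Step 2: the target.* The density $f(1+\varepsilon g)$ has distribution function $F_\varepsilon=F-\varepsilon fW_g$. The point $x_\varepsilon=F_\varepsilon^{-1}(F(x))$ solves
$$F(x_\varepsilon)-F(x)=\varepsilon f(x_\varepsilon)W_g(x_\varepsilon).$$
It equals $x$ outside a compact interval that contains the support of $g$. On that interval, $f$ is uniformly continuous and bounded away from zero. Thus $x_\varepsilon=x+\varepsilon W_g(x)+o(\varepsilon)$ uniformly in $x$.

Under $(\theta_0+\varepsilon\delta,F_\varepsilon)$, the loss at state $\mathbf x$ therefore has the law of
$$\sigma_*\big[\eta+\varepsilon\{\delta'D_*\,\eta+W_g(\eta)\}+o_{L^2}(\varepsilon)\big].$$
A continuous convex functional is locally Lipschitz and has one-sided directional derivatives. Hence there is $\dot C_\lambda$ such that $\sqrt n\{C_{n,s\lambda}(\rho)-C(\rho)\}\to s\dot C_\lambda$ for every $s\ge0$. By (3) and Lemma 2(i),
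$$\dot C_\lambda\ge\sigma_*\{c_\zeta\,\delta'D_*+E[gh_\zeta]\}.\tag{A.8}$$
If the subgradient is unique, the functional is Gateaux differentiable and (A.8) is an equality.

*Step 3: the bound along a ray.* Let $\|\lambda\|>0$, and let $\Pi$ be a prior with finite support in $[0,\infty)$. Since $L$ is uniformly continuous, the maximum risk of any estimator over $\{s\lambda:\Pi(s)>0\}$ is at least
$$E_{n,0}\Big[\inf_z\sum_s\Pi(s)\,L(z-s\dot C_\lambda)\,\frac{dP_{n,s\lambda}}{dP_{n,0}}\Big]-o(1).$$
The integrand is a nonnegative continuous function of the likelihood ratios. By (A.7) and the portmanteau lemma, the lower limit is at least the Bayes risk for estimating $s\dot C_\lambda$ from one $\mathcal N(s,\|\lambda\|^{-2})$ observation.

That Bayes risk is unchanged when we translate $\Pi$, so every finitely supported prior on $\mathbb R$ is available. Approximate Gaussian priors with growing variance by such priors, and apply Anderson's lemma. This gives $V(\rho)\ge\dot C_\lambda^2/\|\lambda\|^2$.

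*Step 4: the choice of direction.* Let $A=c_\zeta^2\Lambda/\mathcal I$ and $\delta_\zeta=c_\zeta I_0^{-1}(D_*-J_0)/\mathcal I$. By (A.1), $\delta_\zeta'J_0=0$. For $\lambda=(\delta_\zeta,g)$, it follows that
$$\|\lambda\|^2=A+Eg^2,\qquad\dot C_\lambda\ge\sigma_*\{A+E[gh_\zeta]\}.$$
The admissible $g$ are dense among the mean-zero elements of $L^2(F)$. If $v_\zeta<\infty$, let $g\to h_\zeta$ to obtain $V(\rho)\ge\sigma_*^2(A+v_\zeta)$. If $v_\zeta=\infty$, the map $g\mapsto E[gh_\zeta]$ is unbounded for the $L^2(F)$ norm, by the Riesz representation theorem. Taking $\delta=0$ then gives $V(\rho)=\infty$.

*Step 5: attainment.* Suppose that $\zeta$ is unique and $v_\zeta<\infty$. Define
$$\varphi_t=\sigma_*\{h_\zeta(\eta_t)+\delta_\zeta'D_t\,k(\eta_t)\}.$$
Since $W_k(x)=x$, Lemma 2(i) gives $E[kh_\zeta]=c_\zeta$. Together with $\delta_\zeta'J_0=0$, this yields $E\varphi_t^2=\sigma_*^2(A+v_\zeta)$ and, for every $\lambda$,
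$$E[\varphi_tZ_t]=\sigma_*\{c_\zeta\,\delta'J_0+E[gh_\zeta]+c_\zeta\,\delta'(D_*-J_0)\}=\dot C_\lambda.$$
Take any $T_n=C(\rho)+n^{-1}\sum_t\varphi_t+o_p(n^{-1/2})$. By Le Cam's third lemma, $\sqrt n\{T_n-C_{n,\lambda}(\rho)\}$ converges to $\mathcal N(0,E\varphi_t^2)$ under every $P_{n,\lambda}$. As $L$ is bounded and continuous, $V(\rho)\le E\varphi_t^2$. ∎

*Proof of Theorem 2.* Proposition 2 gives the value of $V(\mathrm{ES}_\alpha)$. If $C(\rho)\ge C(\mathrm{ES}_\alpha)$ and $\zeta$ supports $\rho_*$, then Lemma 1 gives $c_\zeta\ge\rho_*(\eta)\ge m(q)\ge0$. Proposition 2 and Lemma 3 now yield (5).

For a minimizer, (5) forces every supporting weight to equal $\mathbf 1(x>q)/S(q)$. Then $c_\zeta=m(q)=\rho_*(\eta)$, and (3) becomes
$$\rho_*(u(\eta))\ge E[u(\eta)\mid\eta>q]\qquad\text{for all }u\in L^2(F).$$
Choosing $u=F_X^{-1}\circ F$ gives $\rho_*(X)\ge\mathrm{ES}_\alpha(X)$. By homogeneity of ES, $\rho\ge\mathrm{ES}_\alpha$. Finally, a spectral measure with spectrum $\phi$ is supported by $\phi\circ F$, which identifies $\phi$ as the spectrum of $\mathrm{ES}_\alpha$. ∎

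*Proof of Corollary 1.* Let $X_i$ be the conditional loss in model $i$. By Theorem 2, $\mathrm{ES}_{\alpha_i}(X_i)=\rho(X_i)\ge\mathrm{ES}_{\alpha_j}(X_i)$ for all $i$ and $j$. Since $\mathrm{ES}_\alpha(X_i)$ is strictly increasing in $\alpha$, we obtain $\alpha_i\ge\alpha_j$. Symmetry gives equality. ∎

### A.5 Two-step estimation

*Proof of Proposition 1.* Both ES and expectiles are coherent and Lipschitz on $L^1$. Because $F$ is continuous, their derivative at $\eta$ in any integrable direction $U$ is $E[\zeta(\eta)U]$. Put $c=\rho(\eta)=c_\zeta$.

The empirical distribution $F_n$ of the true innovations satisfies
$$\rho(F_n)=c+\frac1n\sum_{t=1}^nh_\zeta(\eta_t)+o_p(n^{-1/2}).$$
For expectiles, this is the standard expansion under a finite variance and continuity at $c$ (Holzmann and Klar, 2016). For ES, $\rho(F_n)$ is the minimum of the convex function $M_n(r)=r+\sum_t(\eta_t-r)^+/\{nS(q)\}$, attained at a sample quantile $\widehat q$. The expansion follows from
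$$0\le M_n(q)-M_n(\widehat q)\le|M_n'(q)|\,|\widehat q-q|=O_p(n^{-1/2})\,o_p(1).$$

Let $\Delta_n=\widehat\theta_n-\theta_0$. By Taylor's theorem, the residuals equal $\eta_t(1-D_t'\Delta_n)+r_{nt}$. On the event $\widehat\theta_n\in\mathcal V$,
$$\sum_{t=1}^n|r_{nt}|\le\|\Delta_n\|^2\sum_{t=1}^nB_t|\eta_t|+\frac{C_0}{\underline\sigma^2}\sum_{t\ge1}\varrho^t|y_t|=O_p(1).$$
Hence $\rho(\widehat F_n)=\Phi_n(\Delta_n)+O_p(1/n)$, where $\Phi_n(\delta)$ is the risk of the empirical distribution of $\eta_t(1-D_t'\delta)$.

The functions $\Phi_n$ are convex. By the ergodic theorem and the Lipschitz property, they converge almost surely to $\Phi(\delta)=\rho(\eta_1(1-D_1'\delta))$, which has gradient $-cJ_0$ at zero. When finite convex functions converge pointwise, their subgradients at points tending to a differentiability point converge to the gradient of the limit (Rockafellar, 1970, Theorem 24.5). Therefore
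$$\Phi_n(\Delta_n)=\rho(F_n)-cJ_0'\Delta_n+o_p(n^{-1/2}).$$
Multiplying by $\sigma(\mathbf x;\widehat\theta_n)$ gives
$$\sqrt n\{\widehat C_n-C(\rho)\}=\frac{\sigma_*}{\sqrt n}\sum_{t=1}^n\big\{h_\zeta(\eta_t)+c\,(D_*-J_0)'I_0^{-1}D_t\,a(\eta_t)\big\}+o_p(1).$$
The two summands are uncorrelated by (A.1), and the martingale central limit theorem gives the limit. If $a=k/\mathcal I$, this is the expansion in Step 5 of the proof of Proposition 2. ∎

### A.6 The finite-sample bound

*Proof of Theorem 3.* Monotonicity and cash additivity make $T$ Lipschitz. It is thus differentiable almost everywhere, with $\partial_iT\ge0$ and $\sum_i\partial_iT=1$. Convexity and $T(0)=0$ give $x'\nabla T(x)\ge T(x)$.

Consider the Hájek projections $h_i(x)=E[T\mid\eta_i=x]-ET$. Each is convex and nondecreasing, with $h_i'(x)=E[\partial_iT\mid\eta_i=x]$ almost everywhere. So $\zeta=\sum_ih_i'$ is a weight, $h_\zeta=\sum_ih_i$, and
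$$c_\zeta=E\sum_{i=1}^n\eta_i\,\partial_iT\ge ET\ge m(q).$$
Orthogonality of the projections, Cauchy–Schwarz and Lemma 3 give
$$\operatorname{Var}(T)\ge\sum_{i=1}^nEh_i^2\ge\frac{v_\zeta}n\ge\frac{v(q)}n.$$

For sharpness, fix $r>q$ and let $T_n$ be the empirical ES at level $F(r)$. Then $ET_n\to m(r)>m(q)$. Let $T_n'$ result from replacing $\eta_1$ by an independent copy $\eta_1'$. The derivative $nS(r)\,\partial_1T_n$ lies in $[0,1]$. It switches from zero to one across adjacent order statistics of the other observations, which converge to $r$. Hence
$$n(T_n-T_n')\to Y_r(\eta_1)-Y_r(\eta_1')$$
almost surely, with dominating variable $|\eta_1-\eta_1'|/S(r)$. The inequality $\operatorname{Var}(T_n)\le\frac n2E(T_n-T_n')^2$ of Efron and Stein (1981) gives $\limsup_nn\operatorname{Var}(T_n)\le v(r)$. Now let $r\downarrow q$. ∎

### A.7 Elicitable risk measures

*Proof of Theorem 4.* Let $c=m(q)$. By (A.3), $c/q\to\nu/(\nu-1)$ and $c^2=o(v(q))$. The terms involving $\Lambda$ are therefore negligible for ES and for the expectile. Moreover,
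$$\Big(\frac{\nu-1}\nu\Big)^2\frac{v(c)}{v(q)}\to\Big(\frac\nu{\nu-1}\Big)^\nu.$$
By Proposition 2, it remains to show that $v_\zeta\ge\{1+o(1)\}\{(\nu-1)/\nu\}^2v(c)$ uniformly on $\mathcal E_\alpha$, with asymptotic equality for the expectile.

*Step 1: the constraint imposed by elicitability.* If $\rho\in\mathcal E_\alpha$, then $\rho_*$ is a shortfall risk with some loss $\ell$, and $\rho_*(\eta)=c$. Let $\ell'$ denote the right derivative. If $c'=\rho_*(\eta+u(\eta))$, convexity gives
$$0=E\,\ell(\eta+u(\eta)-c')\ge E\big[\ell'(\eta-c)\{u(\eta)+c-c'\}\big].$$
So $\zeta(x)=\ell'(x-c)/E\ell'(\eta-c)$ supports $\rho_*$. Its centered primitive is proportional to $\ell(x-c)$, and hence $h_\zeta(c)=0$.

*Step 2: the expectile.* Here $\zeta$ has a single jump, at $c$. The constraint $h_\zeta(c)=0$ gives
$$h_\zeta=\omega Y_c+(1-\omega)Y_{-\infty},\qquad\omega=\frac{c-E\eta}{c-E\eta+e(c)}.\tag{A.9}$$
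Since $\omega\to(\nu-1)/\nu$ and $v(c)\to\infty$, we obtain $v_\zeta\sim\{(\nu-1)/\nu\}^2v(c)$.

*Step 3: the lower bound.* Fix $\varepsilon\in(0,1)$. We claim that, for large $c$ and all $r\in[-\infty,\infty)$,
$$\frac{K(c,r)}{v(c)}\ge(1-\varepsilon)\,\frac{\nu-1}\nu\Big\{1-\varepsilon-\frac{Y_r(c)}c\Big\}.\tag{A.10}$$
Choose $y_0\in(0,1)$ with $y_0^\nu>1-\varepsilon$. For $r\le y_0c$, write
$$Y_r(c)=c-m(r)+(c-r)F(r)/S(r),$$
where the last term is zero at $r=-\infty$. If $r\le\sqrt c$, then $m(r)\le m(\sqrt c)\le\varepsilon c$ for large $c$. If $\sqrt c<r\le y_0c$, the last term is at least $(1-y_0)cF(\sqrt c)/S(\sqrt c)$, which eventually exceeds $m(c)\ge m(r)$. In both cases $Y_r(c)\ge(1-\varepsilon)c$, and (A.10) holds because $K>0$.

For $r=yc$ with $y>y_0$, we have $Y_r(c)\ge-e(r)$. By (A.3), the right-hand side of (A.10) is at most $(1-\varepsilon)\{1+o(1)\}\max(1,y)$. By (1) and (A.3), the left-hand side is at least $\{1+o(1)\}y^2$ if $y\ge1$, and at least $\{1+o(1)\}y_0^\nu$ if $y<1$. These estimates are uniform in $y$, which proves the claim.

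Now let $v_\zeta<\infty$ and integrate (A.10) against the measure $\mu$ of Lemma 2. Since $\int Y_r(c)\,\mu(dr)=h_\zeta(c)=0$,
$$E[Y_ch_\zeta]\ge(1-\varepsilon)^2\,\frac{\nu-1}\nu\,v(c).$$
Cauchy–Schwarz gives $v_\zeta\ge(1-\varepsilon)^4\{(\nu-1)/\nu\}^2v(c)$. The threshold on $c$ does not depend on $\ell$, and $\varepsilon$ is arbitrary. ∎

### A.8 Necessity and light tails

*Proof of Theorem 5(a).* Suppose that (2) held with some $b\le0$. Letting $r\to-\infty$ would give
$$v(q)\le K(q,-\infty)\le\{v(q)\operatorname{Var}(\eta)\}^{1/2},$$
contrary to $v(q)>\operatorname{Var}(\eta)$. So if the tangent condition fails, no real $b$ satisfies (2). There are then $r_1<q<r_2$ such that
$$\frac{v(q)-K(q,r_1)}{m(q)-m(r_1)}>\frac{K(q,r_2)-v(q)}{m(r_2)-m(q)}.$$
Choose $\omega\in(0,1)$ with $\omega m(r_1)+(1-\omega)m(r_2)=m(q)$, and put $h=\omega Y_{r_1}+(1-\omega)Y_{r_2}$. The last display says that $E[Y_qh]<v(q)$. Hence $E\{(1-\varepsilon)Y_q+\varepsilon h\}^2<v(q)$ for small $\varepsilon>0$. The corresponding mixture of expected shortfalls has value $m(q)$ at $\eta$ and a unique supporting weight. Proposition 2 gives the result. ∎

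*Proof of Theorem 5(b).* We have $e_2(r)=2\int_r^\infty eS/S(r)\le2\sup_{x\ge r}e(x)^2\to0$. By (1), $K(q,r)=o(r)$ as $r\to\infty$, which rules out $b>0$ in (2). The proof of (a) rules out $b=0$.

For Gaussian $\eta$, Stein's identity gives $\operatorname{Cov}(Y_q(\eta),\eta)=\operatorname{Var}(\eta)$. As $Y_q$ is not affine, Cauchy–Schwarz is strict and $v(q)>\operatorname{Var}(\eta)$. ∎

*Proof of Theorem 5(c).* We replace $Y_q$ by a test function $g$ for which $W_g$ is linear in the tail. Put $t=(x-q)/R(q)$ and
$$W(x)=\frac{F(x)f(q)}{F(q)f(x)}\quad(x\le q),\qquad W(x)=1+t\quad(x\ge q),\qquad g=-\frac{(Wf)'}f.$$

For $x>q$, let $u=\log\{S(q)/S(x)\}$. Evaluated at $\eta$, this variable is standard exponential given $\eta>q$. Since $dx=R\,du$,
$$\big|\log\{R(x)/R(q)\}\big|\le\varepsilon_qu,\qquad\varepsilon_q=\sup_{x\ge q}|R'(x)|\to0.$$
Thus $u\,\mathrm e^{-\varepsilon_qu}\le t\le u\,\mathrm e^{\varepsilon_qu}$, and for fixed $u$,
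$$R(q)g(x)=(1+t)\{1+R'(x)\}\frac{R(q)}{R(x)}-1\to u.$$
For $x<q$, we have $g(x)=-f(q)/F(q)$, which contributes only $S(q)^2/\{R(q)^2F(q)\}$ to $Eg^2$. Dominated convergence gives
$$e(q)\sim R(q),\qquad v(q)\sim\frac{2R(q)^2}{S(q)},\qquad Eg^2\sim\frac{2S(q)}{R(q)^2}.$$
For large $q$, the same bounds show that $Wf$ vanishes at $\pm\infty$. Hence $Eg=0$ and $W_g=W$.

Since $\psi=(1+R')/R$ and $R'\to0$, we have $W\to\mathrm e^t\ge1+t$ uniformly on $t\in[-1,0]$. For $t<-1$, $W>0>1+t$. Therefore $W\ge1+t-o(1)$ uniformly on $\mathbb R$. For every weight with $c_\zeta\ge m(q)$ and $v_\zeta<\infty$, Lemma 2(i) gives
$$E[gh_\zeta]=E[W\zeta]\ge1+\frac{e(q)}{R(q)}-o(1)=2-o(1).$$
By Cauchy–Schwarz, $v_\zeta\ge\{4-o(1)\}/Eg^2=\{1-o(1)\}\,v(q)$, uniformly in $\zeta$. Since $m(q)>0$ for large $q$, Lemma 1 and Proposition 2 complete the proof. ∎
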